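\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Checkable self-concordance is expensive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex set may have a self-concordant barrier with parameter three and yet no
good barrier whose self-concordance can be certified by a given method. We show
that the worst-case loss in the barrier parameter equals, up to an absolute
constant, the factor by which the method overestimates the self-concordance
parameter of a cubic polynomial at a point. In $\R^n$ the loss is at least of
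order $n$ for the basic self-concordant calculus and at least
$n^{1/2-\varepsilon}$ for sums of squares.
\end{abstract}
\maketitle

\section{Introduction}

A path-following method based on a self-concordant barrier with parameter $\nu$
takes $O(\sqrt{\nu}\log(1/\varepsilon))$ Newton steps \cite{NN}. One therefore
wants a barrier with a small parameter, and one wants to know that it is
self-concordant. Lim \cite{Lim} proved that the latter is NP-hard to decide,
already for a cubic polynomial at a single point. He regarded this as harmless
for optimization, because barriers are built by rules that guarantee the
property. His remark suggests a question that does not seem to have been
considered. If we admit only barriers whose self-concordance can be certified,
how much larger does the best parameter become?

Hardness of recognition does not answer this. A convex set has an
infinite-dimensional family of barriers, and it is conceivable that among the
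nearly optimal ones there is always one whose third derivative is easy to bound.

There is one obvious way to make a barrier certifiable. If a method
overestimates the self-concordance parameter at a point by a factor of at most
$\rho$, we multiply the barrier by $\rho$. Our main result,
Theorem~\ref{thm:main}, says that in the worst case nothing does better by more
than an absolute constant. It holds for every method that is closed under
averaging and linear substitution. The worst case occurs on a set that has a
barrier $-\log p$ with parameter $3$, where $p$ is a quartic polynomial.

We draw three consequences for such sets in $\R^n$. Every barrier obtained from
the basic self-concordant calculus may have parameter at least of order $n$,
which is what the universal barrier achieves on any set \cite{NN,LY}. Every
barrier certified by sums of squares of degree up to a small power of $n$ may
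have parameter at least $n^{1/2-\varepsilon}$. Finally, under a standard
hypothesis on refuting Boolean formulas, no system of polynomial-length proofs
keeps the parameter bounded. The first of these is proved here in full. The
other two combine our theorem with known lower bounds for tensors
\cite{PR,BBH}.

The known lower bounds on barrier parameters, from
\cite[Proposition~2.3.6]{NN} to \cite{Hi,FS,ZFD}, do not distinguish certified
barriers from uncertified ones, and so they stay bounded on our sets. The
closest earlier results are those of Lim and of Saunderson \cite{Sa}, who showed
that hyperbolicity of cubics is co-NP-hard and that some hyperbolic cubics lack
the natural sum-of-squares certificate. Like the gap between convexity and
sos-convexity \cite{AP}, these concern one given function. The strong
self-concordance of Laddha, Lee, and Vempala \cite{LLV}, introduced for
sampling, is one of the methods that our theorem covers.

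What is needed here is a statement about all barriers on a set at once. We
encode a $3$-tensor in the way the flat faces of a convex set turn, and recover
it from an arbitrary barrier by differentiating a proximal map twice.

\section{Certificates in terms of tensor norms}\label{sec:tests}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of
a matrix or hypermatrix, and $\|\cdot\|$ for the spectral norm. Thus for a
trilinear form $L$ on $\R^{n_1}\times\R^{n_2}\times\R^{n_3}$,
\[
\|L\|=\max\{L(a,b,c):|a|=|b|=|c|=1\}.
\]
A symmetric $3$-hypermatrix $A$ is identified with the cubic form $A(h,h,h)$,
and $\|A\|=\max_{|h|=1}A(h,h,h)$ by a theorem of Banach \cite{Ba}. For a linear
map $X$, we let $A\circ X$ be the cubic form $A(Xh,Xh,Xh)$. We call $X$ a
\emph{contraction} if $\|X\|\le1$. When $L$ is regarded as a cubic form on
$\R^{n_1+n_2+n_3}$ we denote it by $\widetilde L$. Note that
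$\|\widetilde L\|=3^{-3/2}\|L\|$.

\begin{definition}[Nesterov--Nemirovskii]
Let $\Omega\subseteq\R^n$ be a nonempty open convex set containing no line. A
convex $F\in C^3(\Omega)$ is a \textbf{barrier} with parameter $\nu\ge1$ if it
tends to $+\infty$ at every boundary point of $\Omega$ and
\begin{equation}\label{eq:sc}
[\nabla^3F(z)(h,h,h)]^2\le4[\nabla^2F(z)(h,h)]^3,\qquad
\langle\nabla F(z),h\rangle^2\le\nu\,\nabla^2F(z)(h,h)
\end{equation}
for all $z\in\Omega$ and $h\in\R^n$. The infimum of the parameters of barriers
on $\Omega$ is denoted by $\nu(\Omega)$.
\end{definition}

We use two standard facts \cite[Theorems~4.1.3 and 4.2.4]{Ne}. The Hessian of a
barrier is positive definite, and
\begin{equation}\label{eq:semi}
\langle\nabla F(z),z'-z\rangle\le\nu\qquad\text{for all }z\in\Omega,\
z'\in\overline\Omega.
\end{equation}
The first inequality in \eqref{eq:sc}, self-concordance, says that
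$\|A_{F,z}\|\le2$, where
\[
A_{F,z}:=\nabla^3F(z)\circ[\nabla^2F(z)]^{-1/2}.
\]
To certify self-concordance at $z$ is therefore to certify an upper bound on a
spectral norm. Once such a bound is known for some cubic forms, it is known for
their averages and for their compositions with contractions. This leads to the
following definition.

\begin{definition}
A \textbf{test} $N$ is a choice of a norm on the cubic forms on $\R^n$, for
every $n$, such that
\[
\|A\|\le N(A),\qquad N(A\circ X)\le\|X\|^3N(A)
\]
for all $A$ and all linear maps $X:\R^m\to\R^n$. A barrier $F$ on $\Omega$
\textbf{passes} $N$ if $N(A_{F,z})\le2$ for every $z\in\Omega$. The infimum of
the parameters of such barriers is denoted by $\nu_N(\Omega)$.
\end{definition}

For example, $N(A)=\max_{|h|=1}|A(h,\cdot,\cdot)|$ is a test, and passing it is
strong self-concordance \cite{LLV}. The definition asks for a separate
certificate at each point. It does not ask that the certificates depend
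regularly on the point, or that $F$ be computable.

The optimal self-concordance parameter of $\frac12|x|^2+\frac16A(x,x,x)$ at the
origin is $\sigma_{\mathrm{opt}}=\frac14\|A\|^2$; see \cite[Section~6]{Lim}. A
test approximates it from above within the factor
\[
\rho_N(n):=\max\bigl\{N(A)^2:A\text{ a cubic form on }\R^n,\ \|A\|=1\bigr\},
\]
which is nondecreasing in $n$. Our question may now be stated precisely.

\begin{problem}\label{prob}
Determine the \textbf{price} of a test $N$, that is,
$\sup_{\Omega\subseteq\R^n}\nu_N(\Omega)/\nu(\Omega)$.
\end{problem}

\section{A quartic barrier with parameter three}

Let $L$ be a trilinear form on $\R^{n_1}\times\R^{n_2}\times\R^{n_3}$ and define
$L(x,u)\in\R^{n_3}$ by $\langle L(x,u),v\rangle=L(x,u,v)$. Let
$n=1+n_1+n_2+n_3$. For $z=(t,x,u,v)\in\R^n$ we set
\[
p_L(z)=(t-|x|^2)(1-|u|^2)-|v-L(x,u)|^2,\qquad
\Omega_L=\{z:|u|<1,\ p_L(z)>0\}.
\]
On $\Omega_L$ we have
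\begin{equation}\label{eq:outer}
|u|<1,\qquad t>|x|^2+|v-L(x,u)|^2,
\end{equation}
so $\Omega_L$ contains no line. For each $a\in\R^{n_1}$, its boundary contains
the flat piece
\begin{equation}\label{eq:face}
\{(|a|^2,a,b,L(a,b)):|b|\le1\}.
\end{equation}
The polynomial $p_L$ is modeled on the determinant of a homogeneous cone of rank
three \cite{Vi}, where $|L(x,u)|=|x||u|$. We need only an inequality.

\begin{theorem}\label{thm:three}
If $\|L\|\le1$, then $\Omega_L$ is convex and $-\log p_L$ is a barrier on it
with parameter $3$.
\end{theorem}

\begin{proof}
Suppose first that $|L(x,u)|=|x||u|$ for all $x,u$. Then $p_L$ is the
restriction to $r=s=1$ of the cubic form
\[
Q(t,r,s,x,u,v)=trs-t|u|^2-s|x|^2-r|v|^2+2L(x,u,v).
\]
Replacing the last term by $\pm2|x||u||v|$ gives the determinants of the
symmetric matrices
\[
\begin{bmatrix}t&|x|&\pm|v|\\|x|&r&|u|\\\pm|v|&|u|&s\end{bmatrix}.
\]
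So $\lambda\mapsto Q(t+\lambda,r+\lambda,s+\lambda,x,u,v)$ lies between two
real-rooted cubics and differs from each by a constant. Hence it is real-rooted,
i.e., $Q$ is hyperbolic with respect to $(1,1,1,0,0,0)$. The connected component
of $\{Q>0\}$ containing this point is then a convex cone \cite{Ga}, on which
$-\log Q$ is convex and satisfies \eqref{eq:sc} with $\nu=\deg Q=3$ \cite{Gu}.
The slice $r=s=1$ of this cone is the component of $\{p_L>0\}$ containing
$(1,0,0,0)$. So is $\Omega_L$, because $\Omega_L$ is connected and $p_L\le0$
when $|u|=1$. This settles the first case.

In general, any line in $\R^n$ lies in a section $\{x\in X,\ u\in U\}$ where $X$
and $U$ are subspaces of dimension at most two. A nonnegative biquadratic form
on $X\times U$ is a sum of squares of bilinear forms \cite{Ca}. So there is a
bilinear map $L'$ with
\[
|x|^2|u|^2-|L(x,u)|^2=|L'(x,u)|^2\qquad\text{on }X\times U.
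\]
The first case applies to $\widehat L=(L,L')$, and
$p_{\widehat L}(z,v')=p_L(z)-|v'-L'(x,u)|^2$. The section of $\Omega_L$ is thus
a projection of $\Omega_{\widehat L}$, and it follows that $\Omega_L$ is convex.

Now consider a line $z+\tau h$ in the section, with $z\in\Omega_L$. Let
$v'(\tau)$ be the first-order Taylor polynomial of $L'(x+\tau h_x,u+\tau h_u)$.
Then $(z+\tau h,v'(\tau))$ is a line and
\[
p_{\widehat L}(z+\tau h,v'(\tau))=p_L(z+\tau h)+O(\tau^4).
\]
The first three derivatives of the two logarithms agree at $\tau=0$, so
convexity and \eqref{eq:sc} carry over to $-\log p_L$. Finally, $p_L$ vanishes
on the boundary of $\Omega_L$.
\end{proof}

\section{Recovering a tensor from a barrier}

We show next that the third derivatives of every barrier on $\Omega_L$ contain
an approximate copy of $L$.

\begin{theorem}\label{thm:recover}
Let $\|L\|\le1$ and let $F$ be any barrier on $\Omega_L$, with parameter $\nu$.
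There are a random point $z\in\Omega_L$ and random contractions
$X_i:\R^{n_i}\to\R^n$, $i=1,2,3$, such that the trilinear form
$B(e,b,c)=\E\,A_{F,z}(X_1e,X_2b,X_3c)$ satisfies
\[
\bigl\|L-C_0\sqrt{\nu}\,B\bigr\|\le\tfrac12.
\]
Here $C_0$ is an absolute constant.
\end{theorem}

The proof uses a proximal map \cite{Mo} that pushes points toward the piece
\eqref{eq:face}. This map is close to an orthogonal projection and its Jacobian
lies between $0$ and $I$. A projection is an extreme point of that interval, so
the Jacobian cannot oscillate much. Its derivative with respect to $a$ then
reveals $L$.

\begin{proof}
Let $\varepsilon=1/300$ and $\eta=\varepsilon^2/\nu$. For $a\in\R^{n_1}$ and
$z=(t,x,u,v)$, put
\[
\ell_a(z)=t-2\langle a,x\rangle+|a|^2,\qquad
\Gamma_az=(u,\,v-L(a,u))\in\R^{n_2+n_3}.
\]
By \eqref{eq:outer} and $|L(x-a,u)|\le|x-a|$, on $\Omega_L$ we have
\begin{equation}\label{eq:ell}
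\ell_a(z)\ge|x-a|^2+|v-L(x,u)|^2\ge\tfrac12|v-L(a,u)|^2.
\end{equation}
For $q\in\R^{n_2+n_3}$, let $z=z(a,q)$ minimize
\begin{equation}\label{eq:prox}
\eta F(z)+\varepsilon^{-2}\bigl(\ell_a(z)+|x-a|^2\bigr)+\tfrac12|\Gamma_az-q|^2
\end{equation}
over $\Omega_L$. The minimum is attained. Indeed, integrating \eqref{eq:semi}
along rays from an interior point shows that $F$ decreases at most
logarithmically in $|z|$. The remaining terms grow at least linearly on
$\Omega_L$, since $\ell_a\ge0$ and $z\mapsto(\ell_a(z),x,\Gamma_az)$ is an
affine bijection. The Hessian $M$ of \eqref{eq:prox} at the minimizer is given
by
\begin{equation}\label{eq:M}
\langle Mh,h\rangle=\eta\nabla^2F(z)(h,h)+2\varepsilon^{-2}|h_x|^2+|\Gamma_ah|^2.
\end{equation}
It is positive definite, so the minimizer is unique and is a $C^2$ function of
$(a,q)$. It is characterized by
\begin{equation}\label{eq:stat}
\eta\langle\nabla F(z),h\rangle
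+\varepsilon^{-2}\bigl(h_t+2\langle x-2a,h_x\rangle\bigr)
+\langle\Gamma_az-q,\Gamma_ah\rangle=0\qquad\text{for all }h.
\end{equation}
Let $J=J(a,q)=\Gamma_az(a,q)$ and let $P$ be the projection $P(b,c)=(b,0)$ of
$\R^{n_2+n_3}$. From now on $|q|\le1$.

\smallskip
\emph{Step 1: $J$ is close to $Pq$.} Write $Pq=(b,0)$ and
$z'=(|a|^2,a,b,L(a,b))\in\overline\Omega_L$. Then $\ell_a(z')=0$ and
$\Gamma_az'=Pq$. Taking $h=z-z'$ in \eqref{eq:stat} and using \eqref{eq:semi},
we get
\[
\varepsilon^{-2}\bigl(\ell_a(z)+2|x-a|^2\bigr)+\langle J-q,J-Pq\rangle
\le\eta\nu=\varepsilon^2.
\]
With $w=v-L(a,u)$, the inner product is at least $|J-Pq|^2-|w|$. So
\eqref{eq:ell} gives
$|J-Pq|^2\le\varepsilon^2+|w|-|w|^2/(2\varepsilon^2)\le\frac32\varepsilon^2$.
In particular,
\begin{equation}\label{eq:close}
|J-Pq|\le2\varepsilon,\qquad|J-q|\le2.
\end{equation}

\smallskip
\emph{Step 2: first derivatives.} Let $Y$ and $Z$ be the Jacobians of $z(a,q)$
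with respect to $a$ and $q$, and let $\Pi$ be the Jacobian of $J$ with respect
to $q$. Differentiating \eqref{eq:stat} in $q$ gives $Z=M^{-1}\Gamma_a^\top$.
Since $M\succeq\Gamma_a^\top\Gamma_a$,
\begin{equation}\label{eq:Pi}
\Pi=\Gamma_aM^{-1}\Gamma_a^\top=Z^\top MZ,\qquad0\preceq\Pi\preceq I.
\end{equation}
Fix a unit vector $e\in\R^{n_1}$, let $\partial_e$ denote differentiation in $a$
along $e$, and define $S(b,c)=(0,L(e,b))$. Then $\|S\|\le1$ and
$\partial_e\Gamma_a=-S\Gamma_a$. Applying $\partial_e$ to \eqref{eq:stat} gives
\[
\langle MYe,h\rangle=4\varepsilon^{-2}\langle e,h_x\rangle
+\langle SJ,\Gamma_ah\rangle+\langle J-q,S\Gamma_ah\rangle.
\]
Here $|SJ|\le|u|\le1$. By \eqref{eq:close}, \eqref{eq:M}, and Cauchy--Schwarz,
the right-hand side is at most
\[
4\varepsilon^{-2}|h_x|+3|\Gamma_ah|
\le(8\varepsilon^{-2}+9)^{1/2}\langle Mh,h\rangle^{1/2}.
\]
Taking $h=Ye$ we obtain
\begin{equation}\label{eq:Y}
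Y^\top MY\preceq9\varepsilon^{-2}I.
\end{equation}
For $b\in\R^{n_2}$ and $c\in\R^{n_3}$ write $\beta=(b,0)$ and $\gamma=(0,c)$.
With $R=[\eta\nabla^2F(z)]^{1/2}$, define
\[
X_1=-\tfrac{\varepsilon}{3}RY,\qquad X_2b=RZ\beta,\qquad X_3c=RZ\gamma.
\]
As $R^2\preceq M$, these are contractions by \eqref{eq:Pi} and \eqref{eq:Y}.
With $C_0=3\varepsilon^{-2}$ we have
\begin{equation}\label{eq:scale}
C_0\sqrt\nu\,A_{F,z}(X_1e,X_2b,X_3c)=-\eta\nabla^3F(z)(Ye,Z\beta,Z\gamma).
\end{equation}

\smallskip
\emph{Step 3: the second derivative.} By \eqref{eq:M},
$\partial_eM=\eta\nabla^3F(z)(Ye,\cdot,\cdot)-\Gamma_a^\top(S+S^\top)\Gamma_a$.
Differentiating $\Pi=\Gamma_aM^{-1}\Gamma_a^\top$ therefore yields
\[
-\eta Z^\top\nabla^3F(z)(Ye,\cdot,\cdot)Z
=\partial_e\Pi+(I-\Pi)S\Pi+\Pi S^\top(I-\Pi).
\]
Let $b,c$ be unit vectors and evaluate both sides on $\gamma$ and $\beta$. The
last two terms contribute
\[
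\langle\gamma,S\beta\rangle-\langle\gamma,S(I-\Pi)\beta\rangle
-\langle\Pi\gamma,S\Pi\beta\rangle+\langle S\Pi\gamma,(I-\Pi)\beta\rangle,
\]
and $\langle\gamma,S\beta\rangle=L(e,b,c)$. Hence by \eqref{eq:scale},
\begin{equation}\label{eq:key}
\bigl|C_0\sqrt\nu\,A_{F,z}(X_1e,X_2b,X_3c)-L(e,b,c)
-\partial_e\langle\gamma,\Pi\beta\rangle\bigr|
\le|(I-\Pi)\beta|+2|\Pi\gamma|.
\end{equation}

\smallskip
\emph{Step 4: averaging.} Let $a$ be a centered Gaussian vector with covariance
$400I$. For fixed $q$, the function $\langle\gamma,\Pi\beta\rangle$ of $a$ is
bounded by $1$, and its derivative along $e$ is bounded by \eqref{eq:key}.
Integration by parts gives
\begin{equation}\label{eq:gauss}
|\E_a\,\partial_e\langle\gamma,\Pi\beta\rangle|
\le\E|\langle a,e\rangle|/400\le1/20.
\end{equation}
Let $g(q)=\E_aJ(a,q)-Pq$. This is a $C^1$ map on the closed unit ball with
$|g|\le2\varepsilon$, and its Jacobian $D(q)=\E_a\Pi(a,q)-P$ is symmetric. We
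claim that some convex combination of the matrices $D(q)$ has spectral norm at
most $2\pi\varepsilon$.

If not, separation gives a symmetric matrix
$\Sigma=\sum_i\lambda_if_if_i^\top$, with $f_i$ orthonormal and
$\sum_i|\lambda_i|=1$, such that $\tr(\Sigma D(q))>2\pi\varepsilon$ whenever
$|q|\le1$. Let $\xi_i$ be independent with density $\cos^2(\pi s/2)$ on
$[-1,1]$, and let $q=\sum_i|\lambda_i|^{1/2}\xi_if_i$, which lies in the unit
ball. Integrating by parts in each $\xi_i$ and using $\E\tan^2(\pi\xi_i/2)=1$,
we find
\[
\E\tr(\Sigma D(q))=\E\Bigl\langle g(q),\sum\nolimits_i
\operatorname{sgn}(\lambda_i)|\lambda_i|^{1/2}\,\pi\tan(\pi\xi_i/2)\,f_i\Bigr\rangle
\le2\pi\varepsilon.
\]
This contradiction proves the claim.

We may thus choose a random $q$ in the unit ball, finitely supported and
independent of $a$, with $\|\E\Pi-P\|\le2\pi\varepsilon$. The law of $(a,q)$
does not depend on $e,b,c$. Since $\Pi^2\preceq\Pi$ and
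$(I-\Pi)^2\preceq I-\Pi$, while $P\gamma=0$ and $P\beta=\beta$,
\[
\E|\Pi\gamma|^2\le2\pi\varepsilon,\qquad\E|(I-\Pi)\beta|^2\le2\pi\varepsilon.
\]
Averaging \eqref{eq:key} and using \eqref{eq:gauss}, we conclude that
$\|L-C_0\sqrt\nu B\|\le\frac1{20}+3\sqrt{2\pi\varepsilon}<\frac12$.
\end{proof}

\section{Price of a test}

We can now solve Problem~\ref{prob} up to an absolute constant.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that the following hold for every
test $N$ and every $n\ge4$.
\begin{enumerate}[\upshape(i)]
\item Every $\Omega\subseteq\R^n$ satisfies
$\nu_N(\Omega)\le\rho_N(n)\,\nu(\Omega)$.
\item There is a rational $L$ with $\|L\|\le1$ such that
$\Omega_L\subseteq\R^n$ satisfies
\[
\nu(\Omega_L)\le3,\qquad\nu_N(\Omega_L)\ge c_0\,\rho_N(n).
\]
\end{enumerate}
In particular, the price of $N$ lies between $c_0\rho_N(n)/3$ and $\rho_N(n)$.
\end{theorem}

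\begin{proof}
If $F$ has parameter $\nu$ and $\lambda\ge1$, then $\lambda F$ has parameter
$\lambda\nu$ and $A_{\lambda F,z}=\lambda^{-1/2}A_{F,z}$. Taking
$\lambda=\rho_N(n)$ gives (i).

For (ii), write $n-1=n_1+n_2+n_3$ with the $n_i$ as equal as possible, so that
$n_i\ge n/6$. Let
\[
\mu=\max\{N(\widetilde L):L\in\R^{n_1\times n_2\times n_3},\ \|L\|\le1\}.
\]
Split the coordinates of $\R^n$ into at most six blocks of size at most
$\min_in_i$. A cubic form $A$ on $\R^n$ with $\|A\|=1$ is the sum of at most
$216$ terms $A(h_i,h_j,h_k)$, where the $h_i$ are the blocks of $h$. Each term
equals $\widetilde L\circ X$ for some $\|L\|\le1$ and $\|X\|\le\sqrt3$. Hence
\begin{equation}\label{eq:blocks}
\rho_N(n)^{1/2}\le216\cdot3^{3/2}\mu.
\end{equation}
Choose a rational $L$ with $\|L\|\le1$ and $N(\widetilde L)\ge\frac34\mu$. By
Theorem~\ref{thm:three}, $\nu(\Omega_L)\le3$. Let $F$ be a barrier on $\Omega_L$
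with parameter $\nu$ that passes $N$, and apply Theorem~\ref{thm:recover}. By
polarization, $A_{F,z}(X_1e,X_2b,X_3c)$, as a cubic form in $(e,b,c)$, equals
\[
\frac1{24}\sum_{\sigma,\tau=\pm1}\sigma\tau\;A_{F,z}\circ X_{\sigma\tau},\qquad
X_{\sigma\tau}(e,b,c)=X_1e+\sigma X_2b+\tau X_3c.
\]
As $\|X_{\sigma\tau}\|\le\sqrt3$, this form has $N$-norm at most
$\frac4{24}\cdot3^{3/2}\cdot2=\sqrt3$. By convexity,
$N(\widetilde B)\le\sqrt3$. The error $L-C_0\sqrt\nu B$ has spectral norm at
most $\frac12$, so by the definition of $\mu$,
\[
\tfrac34\mu\le N(\widetilde L)\le C_0\sqrt{3\nu}+\tfrac12\mu.
\]
Thus $\nu\ge\mu^2/(48C_0^2)$, and \eqref{eq:blocks} completes the proof.
\end{proof}

Introducing extra variables does not help. Suppose $f(y)=\min_wF(y,w)$, where
$F$ has a positive definite Hessian and the minimum is attained at $z(y)$. Let
$T$ be the Jacobian of $z(y)$. Differentiating the optimality condition shows
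that the range of $T$ is $\nabla^2F(z)$-orthogonal to the $w$-directions. It
follows that $\nabla f(y)=T^\top\nabla F(z)$ and
\begin{equation}\label{eq:marg}
\nabla^2f(y)(h,h)=\nabla^2F(z)(Th,Th),\qquad\nabla^3f(y)=\nabla^3F(z)\circ T.
\end{equation}
So $A_{f,y}$ is the composition of $A_{F,z}$ with an isometry. If $F$ is a
barrier and the fibers of its domain are bounded, then $f$ is a barrier with the
same parameter, and it passes every test that $F$ passes.

\begin{corollary}
The lower bound in Theorem~\ref{thm:main}(ii) holds for every open convex set,
of any dimension, that projects onto $\Omega_L$ with bounded fibers.
\end{corollary}

\section{Price of the self-concordant calculus}

We turn to barriers that are self-concordant by construction, using the rules
found in \cite[Chapters~2 and 5]{NN}.

\begin{definition}\label{def:calc}
The \textbf{basic calculus} starts from convex quadratics, the functions
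$-\log\det Z$ and $-\log(t^2-|x|^2)$ in any dimension, and all self-concordant
functions of at most three variables. It allows any number of sums, affine
substitutions, multiplications by scalars $\lambda\ge1$, Legendre transforms and
partial minimizations of functions with positive definite Hessian, and conic
hulls $400[F(x/s)-2\nu\log s]$ of barriers $F$ with parameter $\nu$.
\end{definition}

This includes the usual barriers for linear, second-order cone, semidefinite,
exponential cone, and power cone formulations of any size. We do not include the
composition rule for compatible mappings, whose hypothesis is itself a bound on
a third derivative that must be established by other means.

Say that $F$ has \emph{trace form} with constant $\kappa$ if at each point $z$
there is a linear map $X$ into square matrices of some size with
\[
\nabla^3F(z)(h,h,h)=\tr X(h)^3,\qquad|X(h)|^2\le\kappa\,\nabla^2F(z)(h,h).
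\]
Correspondingly, let $N_{\tr}$ be the norm whose unit ball is the closed convex
hull of the cubic forms $\tr X(h)^3$ with $|X(h)|\le|h|$ for all $h$. It is a
test, since $|\tr X^3|\le|X|^3$. The identity
\begin{equation}\label{eq:cyc}
\tr\begin{bmatrix}0&U&0\\0&0&V\\W&0&0\end{bmatrix}^3=3\tr(UVW),
\end{equation}
with $U=h^\top$, $V=A(h,\cdot,\cdot)/\sqrt n$, and $W=h$, shows that
$N_{\tr}(A)\le\sqrt{3n}$ when $\|A\|=1$. Hence $\rho_{N_{\tr}}(n)\le3n$.

\begin{lemma}\label{lem:calc}
There is an absolute constant $\kappa\ge1$ such that every function produced by
the basic calculus has trace form with constant $\kappa$.
\end{lemma}

\begin{proof}
We use coordinates that are orthonormal for the Hessian, modulo its kernel if
necessary. For quadratics take $X=0$, and for $-\log\det Z$ take
$X(h)=-2^{1/3}Z^{-1/2}hZ^{-1/2}$. For functions of at most three variables use
\eqref{eq:cyc} as above. Taking $U=\langle a,h\rangle$, $V=h^\top$, $W=Qh$ in
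\eqref{eq:cyc} covers the product of a linear and a quadratic form of bounded
norms. This handles $-\log(t^2-|x|^2)$: by homogeneity of the cone it suffices
to consider the point $(1,0)$, where the Hessian is $2I$ and the third
derivative is $-4h_t(h_t^2+3|h_x|^2)$.

For sums take block diagonal matrices. For affine substitutions compose $X$ with
the linear part. Multiplication by $\lambda$ replaces $X$ by $\lambda^{1/3}X$
and $\kappa$ by $\lambda^{-1/3}\kappa$. Partial minimization preserves $\kappa$
by \eqref{eq:marg}. So does the Legendre transform, which satisfies
\eqref{eq:marg} with $T=-[\nabla^2F(z)]^{-1}$.

For the conic hull we may assume $s=1$. In a direction $(h,\sigma)$, let $F_j$
be the $j$th derivative of $F$ at $x$ along $h-\sigma x$, and let
$\Delta=F_2+\nu\sigma^2$. The second and third derivatives of
$F(x/s)-2\nu\log s$ are
\[
F_2-2\sigma F_1+2\nu\sigma^2,\qquad
F_3+\sigma(-6F_2+6\sigma F_1-4\nu\sigma^2).
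\]
Since $F_1^2\le\nu F_2$, the first is at least $\Delta/3$ and the expression in
parentheses is at most $9\Delta$ in absolute value. Also $\sigma^2\le\Delta$. So
the third derivative equals $\tr X^3$ with $|X|^2\le(\kappa+\kappa_0)\Delta$,
where $\kappa_0$ is absolute. After multiplication by $400$ the constant is
$3(\kappa+\kappa_0)/400^{1/3}$, which is at most $\kappa$ once
$\kappa\ge\kappa_0$.
\end{proof}

It remains to bound $\rho_{N_{\tr}}$ from below. In the next lemma $C$ denotes
absolute constants.

\begin{lemma}\label{lem:random}
For every $m$ there is a $G\in\R^{m\times m\times m}$ with $\|G\|\le C\sqrt m$
and $|G|^2\ge m^3/2$ such that
\begin{equation}\label{eq:corr}
\sum\nolimits_{i,j,k=1}^mG_{ijk}\tr(X_iY_jZ_k)\le Cm^2
\end{equation}
for all $d$ and all contractions $X,Y,Z$ from $\R^m$ to $\R^{d\times d}$ with
the Frobenius norm. Here $X_i,Y_j,Z_k$ are the images of the standard basis
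vectors.
\end{lemma}

\begin{proof}
Let $G$ have independent standard Gaussian entries, let $G_k=[G_{ijk}]_{i,j}$,
and write
\[
\sum\nolimits_kG_k\otimes G_k=W_0+W,
\]
where $W_0$ is the expectation. It is standard that $\E\|G\|\le C\sqrt m$
\cite{TS}. We also have $\E\|W\|\le Cm^{3/2}$, by the following argument from
\cite{HT,Pi}. Comparing $G$ with an independent copy and rotating the pair by
$\pi/4$ gives $\E\|W\|\le2\E\|S\|$, where $S=\sum_kU_k\otimes V_k$ and all
$U_k,V_k$ are independent standard Gaussian matrices. Expand
$\tr(SS^\top)^m$. The trace of each word in the $U_k,U_k^\top$ has nonnegative
expectation, and the trace of the matching word in the $V_k,V_k^\top$ is at most
$m\max_k\|V_k\|^{2m}$. Since $\sum_kU_k$ has the law of $\sqrt m\,U_1$,
\[
\E\|S\|^{2m}\le m^{m+3}\bigl(\E\|U_1\|^{2m}\bigr)^2\le(Cm)^{3m}.
\]
By the Paley--Zygmund inequality, $|G|^2\ge m^3/2$ with probability at least
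$1/12$. By Markov's inequality we may fix such a $G$ with $\|G\|\le C\sqrt m$
and $\|W\|\le Cm^{3/2}$.

Now let $X,Y,Z$ be given. Replacing $X_i,Y_j,Z_k$ by
$OX_i,\,Y_jO',\,O'^\top Z_kO^\top$ with $O,O'$ orthogonal, we may assume
\[
\sum\nolimits_iX_iX_i^\top=\operatorname{diag}(p_\alpha),\qquad
\sum\nolimits_jY_j^\top Y_j=\operatorname{diag}(q_\gamma).
\]
Both matrices have trace at most $m$. The vectors
$\xi_\alpha=[(X_i)_{\alpha\beta}]_{i,\beta}\in\R^m\otimes\R^d$ are orthogonal
with $|\xi_\alpha|^2=p_\alpha$. Likewise the vectors
$\zeta_\gamma=[(Y_j)_{\beta\gamma}]_{j,\beta}$ are orthogonal with
$|\zeta_\gamma|^2=q_\gamma$. We discard those that vanish. The left-hand side of
\eqref{eq:corr} is $\sum_{\alpha,\gamma}\langle y_{\alpha\gamma},z_{\alpha\gamma}\rangle$,
where
\[
y_{\alpha\gamma}=[\langle\xi_\alpha,(G_k\otimes I)\zeta_\gamma\rangle]_{k=1}^m,
\qquad z_{\alpha\gamma}=[(Z_k)_{\gamma\alpha}]_{k=1}^m.
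\]
As $Z$ is a contraction, $|z_{\alpha\gamma}|\le1$ and
$\sum|z_{\alpha\gamma}|^2\le m$.

For integers $r,s$ let $I_r=\{\alpha:2^r\le p_\alpha<2^{r+1}\}$ and
$J_s=\{\gamma:2^s\le q_\gamma<2^{s+1}\}$. Call a pair in $I_r\times J_s$
\emph{heavy} if $2^{r+s}>m$ and \emph{light} otherwise. A heavy pair has
$|y_{\alpha\gamma}|\le\|G\|\sqrt{p_\alpha q_\gamma}\le Cp_\alpha q_\gamma$. So
the heavy pairs contribute at most $Cm^2$.

For the light pairs, the decomposition $W_0+W$ gives, after reordering tensor
factors,
\[
|y_{\alpha\gamma}|^2=m\sum\nolimits_{i,j}(X_iY_j)_{\alpha\gamma}^2
+\langle\xi_\alpha\otimes\xi_\alpha,(W\otimes I)(\zeta_\gamma\otimes\zeta_\gamma)\rangle.
\]
The first terms sum to at most $m^3$. Let $P_r=\sum_{I_r}p_\alpha$ and
$Q_s=\sum_{J_s}q_\gamma$. By orthogonality, the sum of the second terms over
$I_r\times J_s$ is at most
\[
\|W\|\Bigl(\sum\nolimits_{I_r}p_\alpha^2\Bigr)^{1/2}
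\Bigl(\sum\nolimits_{J_s}q_\gamma^2\Bigr)^{1/2}
\le2\|W\|\,2^{(r+s)/2}\sqrt{P_rQ_s}.
\]
For each $l$ we have $\sum_{r+s=l}\sqrt{P_rQ_s}\le m$. Summing the geometric
series over $2^l\le m$ gives
\[
\sum\nolimits_{\text{light}}|y_{\alpha\gamma}|^2\le m^3+7\|W\|m^{3/2}\le Cm^3.
\]
By Cauchy--Schwarz, the light pairs also contribute at most $Cm^2$.
\end{proof}

For a cubic form $A$ in $(a,b,c)\in\R^{3m}$, let $\varphi(A)$ be the sum over
$i,j,k$ of $G_{ijk}$ times the coefficient of $a_ib_jc_k$ in $A$. In
$\tr(X(a)+Y(b)+Z(c))^3$ this coefficient is
$3\tr(X_iY_jZ_k)+3\tr(X_i^\top Y_j^\top Z_k^\top)$. So Lemma~\ref{lem:random}
gives $\varphi(A)\le6Cm^2N_{\tr}(A)$ for every $A$. On the other hand
$\varphi(\widetilde G)=|G|^2\ge m^3/2$ and $\|\widetilde G\|\le C\sqrt m$.
Taking $m=\lfloor n/3\rfloor$, we see that $\rho_{N_{\tr}}(n)$ is of order $n$.
By Lemma~\ref{lem:calc}, $\kappa^3F$ passes $N_{\tr}$ whenever the barrier $F$
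comes from the basic calculus. Theorem~\ref{thm:main} now gives the following.

\begin{theorem}\label{thm:calc}
The price of $N_{\tr}$ is $\Theta(n)$. Moreover, there is an absolute constant
$c>0$ such that for every $n\ge4$, some $\Omega_L\subseteq\R^n$ has a barrier
with parameter $3$, while every barrier on it produced by the basic calculus has
parameter at least $cn$.
\end{theorem}

We do not claim that the calculus produces a barrier on this set at all. The
bound holds for the larger class of barriers that pass $N_{\tr}$, and in that
class the order $n$ is attained by $-3n\log p_L$.

\section{Price of sums of squares}

For even $d\ge4$, let $N_d(A)$ be the infimum of all $\lambda$ such that
\begin{equation}\label{eq:sos}
\lambda-A(h,h,h)=s_0(h)+s_1(h)(1-|h|^2),
\end{equation}
where $s_0$ and $s_1$ are sums of squares of degrees at most $d$ and $d-2$. This
is the usual semidefinite relaxation for maximizing a cubic form over the ball.
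It is a test, because $|h|^2-|Xh|^2$ is a sum of squares for every contraction
$X$.

The most direct certificate of self-concordance would write
$4[\nabla^2F(z)(h,h)]^3-[\nabla^3F(z)(h,h,h)]^2$ as a sum of squares in $h$. If
this is possible at every $z$, then $F$ passes $N_6$. Indeed, with
$A=A_{F,z}(h,h,h)$,
\[
4(2-A)=(2-A)^2+(4|h|^6-A^2)+4(1+|h|^2+|h|^4)(1-|h|^2).
\]

The behavior of these relaxations on random tensors was stated, with an outline
of proof, in \cite[Theorem~1.4]{HKP}. We use the version of Potechin and
Rajendran \cite[Theorem~1.3 and Corollary~1.4]{PR}. Their variables take the
values $0,\pm(\Delta n)^{-1/2}$, where $\Delta$ is an arbitrarily small negative
power of $n$. We have rescaled them by $\sqrt\Delta$ and absorbed the loss into
$\varepsilon$.

\begin{theorem}[Potechin--Rajendran]
For every $\varepsilon>0$ there is a $\delta>0$ with the following property. If
$G\in\R^{n\times n\times n}$ has independent standard Gaussian entries, then
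with probability tending to one there is a linear functional $\Lambda$ on the
polynomials of degree at most $n^\delta$ that is nonnegative on squares,
vanishes on multiples of each $h_i^3-h_i/n$, and satisfies $\Lambda(1)=1$ and
$\Lambda(G(h,h,h))\ge n^{3/4-\varepsilon}$.
\end{theorem}

Modulo the polynomials $h_i^3-h_i/n$ we have
$1-|h|^2\equiv n\sum_i(1/n-h_i^2)^2$. So $\Lambda$ is nonnegative on the
right-hand side of \eqref{eq:sos} when $d\le n^\delta-2$. The cubic form
$G(h,h,h)$ therefore has $N_d$-norm at least $n^{3/4-\varepsilon}$, while its
spectral norm is $O(\sqrt n)$ with high probability \cite{TS}. Thus
$\rho_{N_d}(n)$ is at least a constant times $n^{1/2-2\varepsilon}$. We apply
Theorem~\ref{thm:main} with the largest such $d$ and rename $\varepsilon$ and
$\delta$.

\begin{theorem}
For every $\varepsilon>0$ there is a $\delta>0$ such that for all large $n$,
some $\Omega_L\subseteq\R^n$ satisfies $\nu(\Omega_L)\le3$ and
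$\nu_{N_d}(\Omega_L)\ge n^{1/2-\varepsilon}$ for all even $d$ with
$4\le d\le n^\delta$.
\end{theorem}

\section{Price of short proofs}

Finally we allow arbitrary certificates, with no convexity or invariance
assumed. Since $A_{F,z}$ need not be rational, we allow an error in writing it
down.

\begin{definition}
A \textbf{verifier} is a polynomial-time algorithm that reads a rational
symmetric $3$-hypermatrix $A$ and a string $w$, and accepts only if $\|A\|\le2$.
A barrier $F$ on $\Omega$ has \textbf{proofs of length} $\ell$ if for every
$z\in\Omega$ there are an orthogonal matrix $O$ and an accepted pair $(A,w)$,
with at most $\ell$ bits in all, such that $|A-A_{F,z}\circ O|\le1$.
\end{definition}

\begin{theorem}\label{thm:np}
Let $1\le f(n)\le n$ for $n\ge4$. The following are equivalent.
\begin{enumerate}[\upshape(i)]
\item For some verifier, every $\Omega\subseteq\R^n$ has a barrier with
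parameter $O(f(n)\nu(\Omega))$ and proofs of length $n^{O(1)}$.
\item For some verifier, every $\Omega_L\subseteq\R^n$ with $L$ rational and
$\|L\|\le1$ has a barrier with parameter $O(f(n))$ and proofs of length
$n^{O(1)}$.
\item For some verifier and some $c\in(0,1]$, every rational cubic form $B$ on
$\R^n$ with $\|B\|\le cf(n)^{-1/2}$ is accepted together with a string whose
length is polynomial in the size of $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:three}, (i) implies (ii).

Assume (iii). Take a barrier $F$ with parameter at most $2\nu(\Omega)$ and let
$\lambda=9f(n)/c^2$. Rounding $A_{\lambda F,z}$ with Frobenius error at most
$\lambda^{-1/2}$ takes $O(\log n)$ bits per entry. The result has spectral norm
at most $3\lambda^{-1/2}=cf(n)^{-1/2}$. So $\lambda F$ is as required in (i).

Assume (ii), with proofs of length $\ell(n)$, and fix $n$. Let $\mathcal A$ be
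the finite set of cubic forms on $\R^n$ that occur in accepted pairs of at most
$\ell(n)$ bits. Define a test $N$ by taking as its unit ball in dimension $m$
the convex hull of the compact set
\[
\{\tfrac12A\circ X:A\in\mathcal A,\ X\in\R^{n\times m},\ \|X\|\le1\}
\cup\{E:|E|\le1\}.
\]
A barrier $F$ with proofs of length $\ell(n)$ has $N(A_{F,z})\le3$, so
$\frac94F$ passes $N$. Theorem~\ref{thm:main} gives $\rho_N(n)=O(f(n))$, with a
constant independent of $n$. For a suitable $c$, every $B$ as in (iii) thus has
$N(B)\le1$. By Carath\'eodory's theorem there are at most $n^3+1$ forms
$A_i\in\mathcal A$, contractions $X_i$, and weights $\theta_i\ge0$ for which
\begin{equation}\label{eq:cert}
\sum\nolimits_i\theta_i+\Bigl|B-\tfrac12\sum\nolimits_i\theta_i\,A_i\circ X_i\Bigr|
\end{equation}
is at most $1$. Since $|A_i|\le2n$, we may replace the $\theta_i$ and $X_i$ by
nonnegative rationals and rational contractions, with $O(\log n)$ bits per
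entry, keeping \eqref{eq:cert} at most $2$. The new verifier reads these data
and the strings for the $A_i$. It runs the old verifier on each $A_i$, checks
that $\theta_i\ge0$ and $X_i^\top X_i\preceq I$, and checks that \eqref{eq:cert}
is at most $2$. This takes polynomial time and implies $\|B\|\le2$.
\end{proof}

Statement (iii) says that $\sigma_{\mathrm{opt}}$ has short certificates of
upper bounds that are accurate within a factor $O(f(n))$. To rule it out we use
a reduction based on the work of Harrow and Montanaro \cite{HM}, in the form
given in \cite[Theorem~9.4]{BBH}. Here
$\|M\|_{2\to4}=\max_{|a|=1}\|Ma\|_4$.

\begin{theorem}[Barak--Brand\~ao--Harrow--Kelner--Steurer--Zhou]
From a $3$-CNF formula with $s$ variables and $O(s)$ clauses, and an integer
$g\ge2$, one can compute an $m\times m$ matrix $M$, with
$\log m\le\sqrt s\,(\log s)^{O(1)}\log g$ and in time polynomial in $m$, such
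that $\|M\|_{2\to4}\ge g$ if the formula is satisfiable and
$\|M\|_{2\to4}\le1$ if it is not.
\end{theorem}

Suppose (iii) holds with $f(n)=\exp((\log n)^\theta)$ for some
$\theta\in(0,\frac12)$. Fix $\theta'\in(\theta,\frac12)$ and take
$g=2^{\lceil s^{\theta'}\rceil}$. Then $\log m=o(s)$ and
$\log f(3m)=o(\log g)$. The trilinear form $L(a,b,c)=\sum_i(Ma)_i(Mb)_ic_i$ has
$\|L\|=\|M\|_{2\to4}^2$. For large $s$, the cubic form $B=\widetilde L/g$ has
$\|B\|>2$ if the formula is satisfiable, and it meets the bound in (iii) if it
is not. An accepted string for $B$ is thus a refutation of the formula.

\begin{corollary}
Let $0<\theta<\frac12$. Suppose that unsatisfiability of $3$-CNF formulas with
$s$ variables and $O(s)$ clauses cannot be recognized in nondeterministic time
$2^{o(s)}$. Then there is no verifier for which every $\Omega\subseteq\R^n$ with
$\nu(\Omega)\le3$ has a barrier with parameter at most $\exp((\log n)^\theta)$
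and proofs of length $n^{O(1)}$.
\end{corollary}

The assumption is the nondeterministic form of the exponential time hypothesis;
see \cite{CGI}.

\section{Conclusion}

The difficulty of recognizing self-concordance cannot in general be avoided by
choosing a different barrier. Whatever a method loses on a cubic form at one
point, it also loses in the barrier parameter of some set defined by a quartic
and a quadratic inequality. Since Theorem~\ref{thm:main} is two-sided, any
bound on the approximation ratio of a test, from above or from below, is also a
bound on its price.

These are worst-case statements, and we have made no attempt to optimize the
constants. They do not affect the symmetric cones, whose standard barriers are
known to be optimal.

\end{document}
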